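\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lr}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Query}{\mathsf{Query}}
\newcommand{\Corrupt}{\mathsf{Corrupt}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\sign}{\operatorname{sign}}

\title{Can the Clones Be Found?\\ Privacy Amplification by Shuffling under Adaptive Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy amplification by shuffling rests on a small random set of users. In the analysis of Feldman, McMillan and Talwar \cite{FMT23}, these are the $2/(e^{\eps_0}+1)$ fraction whose reports are ``clones'' of the target's report. Colluding users are normally accounted for by deleting them from the crowd, which presumes that the coalition is chosen independently of the reports. We ask whether an adversary who first reads the shuffled reports, and then decides whom to corrupt, can find the clones.

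We show that it cannot. Suppose that $m$ users remain uncorrupted, however they were selected and however many users there were at the start. Except with probability $\beta$, the adversary's view can then be simulated from the privacy blanket of a fixed crowd of $m-O(\sqrt{e^{\eps_0}m\ln(2/\beta)})$ users. The clone and blanket bounds therefore hold under adaptive corruption with only a lower-order loss in the size of the crowd. We also determine the order of this loss. For R\'enyi divergence of order two it is $O(\sqrt{e^{\eps_0}m})$ users, and an attack on $4$-ary randomized response matches this bound for $\eps_0e^{\eps_0}\ll m\ll e^{3\eps_0}$.
\end{abstract}

\section{Introduction}

We consider $n$ users who each apply an $\eps_0$-DP local randomizer to their data and send the result through a shuffler \cite{BEM17}. The shuffled reports satisfy a much stronger privacy guarantee than the individual ones \cite{EFMRTT19,CSUZZ19}. The best analyses of this effect show that some users, by chance, produce reports that do not depend on their own data and that mask the report of the target. Balle, Bell, Gasc\'on and Nissim \cite{BBGN19} call these reports the \emph{privacy blanket}. Feldman, McMillan and Talwar \cite{FMT21} single out \emph{clones} of the target's report and obtain asymptotically optimal bounds for approximate DP. In \cite{FMT23} they obtain asymptotically optimal bounds for R\'enyi DP and, for a class of randomizers, raise the fraction of clones to $2/(e^{\eps_0}+1)$. More recently, Su, Cheng and Wang \cite{SCW26} showed that the blanket is the best decomposition of any fixed randomizer and gave an algorithm for evaluating its bound. Takagi and Liew \cite{TL26} determined the asymptotics of that bound.

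Some users may cooperate with the server. The standard response is to apply the amplification bound to the $m$ honest users alone. Robust shuffle privacy \cite{BCJM21} is defined in this way; see also \cite{WDX20}. This is correct for a coalition that is fixed in advance. But a device can be compromised, or a user persuaded to disclose a report, after the shuffled reports have been seen. The adversary can then use the reports to choose whom to approach. In cryptography this is the familiar gap between static and adaptive corruption \cite{CFGN96,DNRS03}. We know of no amplification theorem that addresses it.

The clone analysis shows why there is cause for concern. At $\eps_0=4$, only $3.6\%$ of the users are clones, and the reduction in \cite{FMT23} works by assigning identities to everyone else. An adversary who knew these identities could corrupt the clones and read off the target's report. Nor does the clone decomposition itself exclude such an attack. Suppose that each user other than the target sends a clone with probability $2/(e^{\eps_0}+1)$ and otherwise sends their own name. The decomposition of \cite[Section 7.2]{FMT23} holds for the target, who is therefore protected against every fixed coalition. Yet corrupting the users whose names are missing removes all amplification. This randomizer is not locally private, so a positive result must use the privacy of the \emph{other} users.

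A union bound over the possible sets of honest users multiplies $\delta$ by $\binom{n-1}{m-1}$. For large $\eps_0$ the clone bound gives no amplification at $\delta$ below $e^{-\Theta(m/e^{\eps_0})}$. So the union bound is already vacuous when on the order of $m/e^{\eps_0}$ users can be corrupted.

\subsection{Our contribution}

Our first contribution is an amplification theorem for adaptive corruption. We allow the adaptively chosen randomizers of \cite{FMT23}, and the adversary may corrupt users before, during and after the collection of reports. Suppose it leaves $m$ users uncorrupted. We show that, except with probability
\[
21\exp\left(-\frac{d^2}{43e^{\eps_0}m}\right),\qquad 0\le d\le m/2,
\]
its view is a post-processing of the privacy blanket of $m-d$ users with no corruptions (Theorem~\ref{thm:sim}). The bound does not depend on $n$, on the data domain or on the number of possible reports. It transfers the randomizer-specific bounds of \cite{BBGN19,SCW26,TL26} for pure local DP to this setting. It also gives a general bound in terms of the pair of distributions in \cite{FMT23} (Theorem~\ref{thm:main}), and hence asymptotically optimal approximate and R\'enyi DP guarantees. These compose over many shuffles, even if a corruption reveals all of the user's earlier reports.

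Our second contribution is the order of the cost of adaptivity (Theorem~\ref{thm:cost}). For $m\gg e^{\eps_0}(1+\eps_0)$, the clone bound on the $\chi^2$-divergence has leading term $2(e^{\eps_0}-1)^2/((e^{\eps_0}+1)m)$. A static adversary exceeds this by a factor of at most $1+O(e^{\eps_0}/m)$. An adaptive one exceeds it by a factor of at most $1+O(\sqrt{e^{\eps_0}/m})$, and for $m\ll e^{3\eps_0}$ an explicit attack attains this order. In that range adaptive corruption is strictly stronger than every static attack on every randomizer, and it costs $\Theta(\sqrt{e^{\eps_0}m})$ honest users.

The idea of the proof is that membership in the blanket is itself protected by the shuffle. A switching identity relates the chance that a user is in the blanket to how well that user's input fits the surviving blanket reports. To deplete the blanket, the adversary must therefore retain users whose inputs fit unusually well. A supermartingale limits how much such selection is possible while the crowd shrinks by a constant factor, and the losses over all scales form a geometric series.

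The blanket and its likelihood ratio formula are from \cite{BBGN19}, and assigning identities lazily is from \cite{FMT21,FMT23}. Our switching identity is of Chen--Stein type \cite{Che75}, and using such an identity for concentration follows \cite{Cha07}. To express the result through the pair of \cite{FMT23} we use a short convexity argument (Lemma~\ref{lem:convex}). Without corruptions, it gives the general bound conjectured in the errata of that paper. We have not seen this step in print, but here it is only a tool, and Theorem~\ref{thm:sim} does not depend on it.

All our results concern pure local DP and an ideal shuffler. We have not optimized constants. For $\eps_0=4$ and failure probability $10^{-8}$, the bound above gives up about $23\%$ of $10^6$ honest users and $2.3\%$ of $10^8$.

\section{Preliminaries}

Throughout, $K=e^{\eps_0}>1$ and $y_+=\max\{y,0\}$. An \emph{$\eps_0$-DP local randomizer} $\lr$ on a domain $\mathcal D$ has output probabilities satisfying $\lr(x)(z)\le K\lr(x')(z)$ for all $x,x',z$. We take each randomizer to have a finite range and discard outputs of probability zero. We fix neighboring datasets $X_b=(x_1^b,x_2,\dots,x_n)$ for $b\in\{0,1\}$.

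\begin{definition}[Divergences]
For convex $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$, let $D_f(P\|Q)=\E_Q f(P/Q)$. The choice $f(u)=(u-e^\eps)_+$ with $\eps\ge0$ gives the hockey-stick divergence $D_{e^\eps}$, and $f(u)=(u-1)^2$ gives $\chi^2$. The R\'enyi divergence of order $\alpha>1$ is
\[
D^\alpha=\frac{\ln(1+D_{f_\alpha})}{\alpha-1},\qquad f_\alpha(u)=u^\alpha-1-\alpha(u-1).
\]
Two distributions are \emph{$(\eps,\delta)$-indistinguishable} if $D_{e^\eps}\le\delta$ in both directions.
\end{definition}

\begin{definition}[Corruption game]
The users are placed in $n$ positions by a secret uniformly random permutation. The adversary knows $X_0$ and $X_1$ and makes an adaptive sequence of requests of two kinds.
\begin{itemize}
\item $\Query(i,\lr)$ applies an $\eps_0$-DP local randomizer $\lr$ to the input at position $i$ and returns the report. Each position may be queried once.
\item $\Corrupt(j)$, for $j\ne1$, returns the position of user $j$.
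\end{itemize}
An \emph{$m$-adversary} makes at most $n-m$ corruptions. It is \emph{static} if the set of users it corrupts is fixed in advance. We write $V_b$ for its view on $X_b$.
\end{definition}

With no corruptions, this game includes the algorithm $\mathcal A_{\rm s}$ of \cite{FMT23}. If all positions are first queried with the same randomizer, it is the usual shuffle model, and a corruption reveals which report the user sent. Revealing the user's coins as well would add nothing, since they can be sampled given the input and the report. An adversary that may corrupt user $1$ can be stopped just before it does so.

We assume that the adversary never repeats a corruption. We also assume that it never queries the position of a user it has already corrupted, since it can sample that report itself. In upper bounds we then condition on its coins, so that it is deterministic.

The \emph{blanket} of $\lr$ \cite{BBGN19} is $\mu_\lr(z)=\inf_x\lr(x)(z)$, with total mass $\gamma_\lr$. Local privacy gives
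\[
1\le \lr(x)(z)/\mu_\lr(z)\le K,\qquad \gamma_\lr\ge 1/K .
\]

\begin{definition}[Blanket oracle]
The oracle $\cB_\ell(x)$ has $\ell$ positions, one of which is secretly chosen uniformly at random. Each position may be queried once, adaptively, with an $\eps_0$-DP local randomizer $\lr$. The chosen position returns a sample of $\lr(x)$. Every other position returns $z$ with probability $\mu_\lr(z)$ and $\bot$ with probability $1-\gamma_\lr$.
\end{definition}

Finally, let $p=1/(K+1)$. Draw $\ell-1$ independent symbols from $\{0,1,2\}$ with probabilities $(p,p,1-2p)$. Draw one more with probabilities $(Kp,p,0)$ if $b=0$ and $(p,Kp,0)$ if $b=1$. We write $P_b^\ell$ for the law of the numbers $(n_0,n_1)$ of zeros and ones. This is the pair $P_b(\eps_0,1/(e^{\eps_0}+1))$ of \cite{FMT23} for $\ell$ users.

\section{Privacy Amplification by Shuffling under Adaptive Corruption}

In this section $d$ is an integer with $0\le d\le m/2$, and
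\[
\ell=m-d,\qquad \beta=21\exp\left(-\frac{d^2}{43Km}\right).
\]
Our general upper bound is the following.

\begin{theorem}\label{thm:main}
For every $n\ge m$, every $m$-adversary and every convex $f\ge0$ with $f(1)=0$,
\[
D_f(V_0\|V_1)\le D_f(P_0^\ell\|P_1^\ell)+\beta\left(\frac{f(K)}{K}+f(1/K)\right).
\]
In particular, $D_{e^\eps}(V_0\|V_1)\le D_{e^\eps}(P_0^\ell\|P_1^\ell)+\beta$ for all $\eps\ge0$.
\end{theorem}

The next corollary collects the resulting guarantees. It is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:dp}
The following hold for every $n\ge m$ and every $m$-adversary.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1)$, $m\ge200K\ln(21/\delta)$ and $d=\lceil\sqrt{43Km\ln(21/\delta)}\rceil$. Then $V_0$ and $V_1$ are $(\eps,2\delta)$-indistinguishable for
\[
\eps=\ln\left(1+(K-1)\left(\sqrt{\frac{32\ln(4/\delta)}{(K+1)\ell}}+\frac4\ell\right)\right).
\]
\item[(b)] If $\eps_0\ge1$ and $2\le\alpha\le m/(800\eps_0K)$, then $D^\alpha(V_0\|V_1)=O(\alpha K/m)$.
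\item[(c)] Suppose that $J$ collections are run one after another with independent permutations, and that a corruption at any time reveals the user's position in all of them. If $m$ users, including user $1$, remain uncorrupted at the end, then the complete views satisfy
\[
D_{e^\eps}(V_0\|V_1)\le D_{e^\eps}\big((P_0^\ell)^{\otimes J}\,\big\|\,(P_1^\ell)^{\otimes J}\big)+J\beta .
\]
\end{enumerate}
\end{corollary}

We derive these bounds from a simulation result that retains the structure of the randomizers.

\begin{theorem}\label{thm:sim}
There is a simulator that knows $x_2,\dots,x_n$ but not $b$, has access to $\cB_\ell(x_1^b)$, and answers requests online or aborts. It queries the oracle only when the adversary makes a query, and with the same randomizer. For every $m$-adversary and each $b$, it aborts with probability at most $\beta$. The simulated and real views can be coupled so that they agree unless it aborts.
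\end{theorem}

For example, suppose that all queries use one randomizer $\lr$. Theorem~\ref{thm:sim} and formula \eqref{eq:blanket} below give
\[
D_{e^\eps}(V_0\|V_1)\le\frac1\ell\,\E\Big(\sum_{i=1}^\ell G_i\Big)_++\beta .
\]
Here the $G_i$ are independent, and each equals $(\lr(x_1^0)(z)-e^\eps\lr(x_1^1)(z))/\mu_\lr(z)$ with probability $\mu_\lr(z)$ and $0$ with the remaining probability. The first term is the blanket bound for $\ell$ users, so existing accountants apply without modification.

\subsection{A lazy execution of the game}

Let $N=n-1$ and $M=m-1$. Algorithm~\ref{alg:lazy} plays the game while deferring the choice of the permutation. It keeps a set $U$ of \emph{hidden users} and a set $B$ of \emph{hidden positions}, which have a common size $h$. Neither set contains user $1$ or its position.

\begin{algorithm}[ht]
\DontPrintSemicolon
Choose the position $i^*$ of user $1$ uniformly from $[n]$.\;
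Give each other position $i$ an independent \emph{priority} $\tau_i$, uniform on $[0,N]$.\;
Set $U=\{2,\dots,n\}$, $B=[n]\setminus\{i^*\}$ and $S=N$.\;
\textbf{On} $\Query(i^*,\lr)$: return a sample of $\lr(x_1^b)$.\;
\textbf{On} $\Query(i,\lr)$ with $i\in B$: with probability $\gamma_\lr$, return a sample of $\mu_\lr/\gamma_\lr$. Otherwise choose $j\in U$ uniformly, delete $j$ from $U$ and $i$ from $B$, and return a sample of $(\lr(x_j)-\mu_\lr)/(1-\gamma_\lr)$. We call $(j,i)$ an \emph{exposure}.\;
\textbf{On} $\Corrupt(j)$ with $j\notin U$: return the position at which $j$ was exposed.\;
\textbf{On} $\Corrupt(j)$ with $j\in U$: let $i$ have the highest priority in $B$, delete $j$ from $U$ and $i$ from $B$, set $S=\tau_i$ and return $i$. We call this a \emph{hit}.\;
\caption{Lazy execution on $X_b$}\label{alg:lazy}
\end{algorithm}

The \emph{marked history} consists of the view, the position $i^*$ and the list of exposures. The adversary sees only the view.

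For an input $x$ and a position $i$ we define a \emph{weight} $\rho_{x,i}$. It equals $1$ until $i$ is queried. It then becomes $0$ if the query is an exposure, and $\lr_i(x)(z_i)/\mu_i(z_i)$ otherwise. Here $\lr_i$, $\mu_i$ and $z_i$ are the randomizer, blanket and report at $i$. Weights lie in $[1,K]$ on $B\cup\{i^*\}$. A query at $i\ne i^*$ preserves $\rho_{x,i}$ in expectation, even given all priorities. We write $\xi_c$ for the maximum of $c$ independent uniform variables on $[0,1]$.

\begin{lemma}\label{lem:lazy}
Algorithm~\ref{alg:lazy} has the following properties.
\begin{enumerate}
\item[(i)] Given the marked history and the values of $S$ so far, the priorities in $B$ are independent and uniform on $[0,S]$.
\item[(ii)] Given the final marked history, the final $S$ is distributed as $N\prod\xi_c$. There is one independent factor for each hit, and $c$ is the value of $h$ just before that hit.
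\item[(iii)] The view has law $V_b$, and a marked history $\omega$ has probability
\begin{equation}\label{eq:history}
\Pr[\omega]=\frac{h!}{n!}\;\rho_{x_1^b,i^*}\prod_{i\text{ queried}}\mu_i(z_i)\prod_{\text{exposures }(j,i)}\left(\frac{\lr_i(x_j)(z_i)}{\mu_i(z_i)}-1\right).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Queries do not examine priorities. Given the value and location of the largest of $h$ independent uniform variables, the others are independent and uniform below it. This proves (i) by induction. A hit therefore deletes a uniformly random position of $B$ and independently multiplies $S$ by a copy of $\xi_h$. In particular, the transition probabilities of the marked history do not involve $S$, which gives (ii).

In the real game, let each user $j\ne1$ generate a report by first deciding, with probability $\gamma_\lr$, to sample from the blanket. Call the user exposed otherwise. A marked history, complete or not, is consistent with exactly $h!$ permutations and has the same probability under each. This gives \eqref{eq:history} and shows that the bijection between $U$ and $B$ is conditionally uniform. The real game thus has the same transition probabilities as Algorithm~\ref{alg:lazy}.
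\end{proof}

The threshold $S$ measures the effective size of the remaining crowd. An adversary who chose its $n-m$ victims blindly would end with $S\approx M$, whereas one who saw the exposures could spend every corruption on a hit. The following theorem, proved in Section~\ref{sec:threshold}, is the core of the paper.

\begin{theorem}\label{thm:threshold}
For $m\ge2$, every $m$-adversary, each $b$ and every $0\le t\le M/2$, the final threshold satisfies
\[
\Pr[S\le M-t]\le20\exp\left(-\frac{t^2}{24KM}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $L$ consist of $i^*$ and the $\ell-1$ positions of lowest priority. Then $L$ is a uniformly random $\ell$-subset of $[n]$. Given $L$, the position $i^*$ is uniform in $L$, and the order of the priorities outside $L$ is uniform and independent of $i^*$.

The simulator samples $L$ and this order, and identifies $L$ with the positions of the oracle. It follows Algorithm~\ref{alg:lazy}, forwarding queries in $L$ to the oracle and treating the answer $\bot$ as an exposure. It aborts if a hit occurs when no hidden position remains outside $L$. Until then it needs neither $i^*$ nor $b$, and it reproduces Algorithm~\ref{alg:lazy} exactly.

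We may assume $m\ge4$, since otherwise $\beta>1$. Let $t=3d/4\le M/2$ and $s=M-t$. An abort corresponds to a hit in $L$. In that case either the final threshold is at most $s$, or fewer than $\ell-1=s-d/4$ priorities are at most $s$. The number of such priorities is binomial with mean $s$. By Theorem~\ref{thm:threshold} and a Chernoff bound, the probability of an abort is at most
\[
20e^{-3d^2/(128KM)}+e^{-d^2/(32M)}\le\beta.\qedhere
\]
\end{proof}

\subsection{From the blanket to the clones}

\begin{lemma}\label{lem:convex}
Let $W_b$ be the view of any algorithm interacting with $\cB_\ell(x_1^b)$. Then for all $\lambda\ge0$,
\[
\sum(W_0-\lambda W_1)_+\le\sum(P_0^\ell-\lambda P_1^\ell)_+ ,
\]
where the sums are over outcomes. Consequently $D_f(W_0\|W_1)\le D_f(P_0^\ell\|P_1^\ell)$ for every $f$.
\end{lemma}

\begin{proof}
Both likelihood ratios lie in $[1/K,K]$. On this interval a convex $f$ is an affine function plus a mixture of the functions $(u-\lambda)_+$, so the first claim implies the second. For $\lambda$ outside the interval, both sides equal $(1-\lambda)_+$. Fix $\lambda\in[1/K,K]$.

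We may assume that every position is queried. Consider the reference experiment in which all positions answer from the blanket or with $\bot$. Let $(u_t,w_t)$ be the weights of the $t$-th answer for $x_1^0$ and $x_1^1$, with $(0,0)$ for $\bot$. The densities of $W_0$ and $W_1$ with respect to this experiment are $\frac1\ell\sum_tu_t$ and $\frac1\ell\sum_tw_t$. As in \cite{BBGN19},
\begin{equation}\label{eq:blanket}
\sum(W_0-\lambda W_1)_+=\frac1\ell\,\E\Big(\sum_{t=1}^\ell(u_t-\lambda w_t)\Big)_+ .
\end{equation}
Given the past, $(u_t,w_t)$ has mean $(1,1)$ and lies in the convex hull of $(0,0)$, $(K,1)$, $(1,K)$ and $(K,K)$. Formula \eqref{eq:blanket} also holds for $(P_0^\ell,P_1^\ell)$, with independent copies of a pair $(u^*,w^*)$ that equals $(K,1)$, $(1,K)$ and $(0,0)$ with probabilities $p$, $p$ and $1-2p$. We replace the summands by such copies one at a time, starting with the last. It then suffices to prove, conditionally on the past, that
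\begin{equation}\label{eq:cx}
\E\varphi(u_t-\lambda w_t)\le\E\varphi(u^*-\lambda w^*)\quad\text{for every convex }\varphi .
\end{equation}

The means agree, so after subtracting an affine function we may assume $\varphi\ge0=\varphi(0)$. Let $a(u,w)$ be the linear function that agrees with $\varphi(u-\lambda w)$ at $(K,1)$ and $(1,K)$. Then
\[
a(K,K)=\tfrac{K}{K+1}\big(\varphi(K-\lambda)+\varphi(1-\lambda K)\big).
\]
If $1\le\lambda\le K$, then $K-\lambda K=\theta(1-\lambda K)$ with $\theta=\frac{K(\lambda-1)}{\lambda K-1}$. If $1/K\le\lambda\le1$, then $K-\lambda K=\theta(K-\lambda)$ with $\theta=\frac{K(1-\lambda)}{K-\lambda}$. In both cases $0\le\theta\le\frac K{K+1}$, and $\varphi(\theta y)\le\theta\varphi(y)$ gives $\varphi(K-\lambda K)\le a(K,K)$. Hence $\varphi(u-\lambda w)\le a(u,w)$ at all four vertices, and so on their convex hull. The left side of \eqref{eq:cx} is therefore at most $a(1,1)$, which equals the right side.
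\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the coupling of Theorem~\ref{thm:sim}, write $V_b=V_b'+V_b''$, where $V_b''$ is the part of the law on which the simulator aborts. By convexity,
\[
D_f(V_0\|V_1)\le\sum V_1'f(V_0'/V_1')+\sum V_1''f(V_0''/V_1'').
\]
Since $f\ge0$, the first sum is at most the divergence between the simulator's outputs. This is at most $D_f(P_0^\ell\|P_1^\ell)$ by data processing and Lemma~\ref{lem:convex}.

Algorithm~\ref{alg:lazy} uses $b$ in at most one call to a local randomizer, so $V_0''/V_1''\in[1/K,K]$. We have $f(u)\le uf(K)/K$ on $[1,K]$ and $f(u)\le f(1/K)$ on $[1/K,1]$. Each $V_b''$ has mass at most $\beta$, so the second sum is at most $\beta(f(K)/K+f(1/K))$.
\end{proof}

\section{Bounding the Progress of the Adversary}\label{sec:threshold}

We now prove Theorem~\ref{thm:threshold}. Define
\[
A_x=\sum_{i\in B}\rho_{x,i},\qquad T=\frac1h\sum_{j\in U}A_{x_j},
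\]
where an average over the empty set is $0$. Thus $h\le T\le Kh$, and $T$ measures how well the inputs of the hidden users fit the reports at the hidden positions. Our first lemma says, in an averaged sense, that $T$ cannot end far below $M$. The second says that $T$ cannot end far above $S$.

\begin{lemma}\label{lem:switch}
Let $\varphi$ be bounded, nonnegative and nonincreasing. At the end of the game,
\[
M\,\E\varphi(S)\le\E\big[T\,\varphi(S\xi_h)\big],
\]
where $\xi_h$ is drawn afresh given $h$.
\end{lemma}

\begin{proof}
For a final marked history $\omega$, let $F(\omega)=\E[\varphi(S)\mid\omega]$ and $F^+(\omega)=\E[\varphi(S\xi_h)\mid\omega]\ge F(\omega)$. Let $H\ge M$ be the number of uncorrupted users other than user $1$.

For $j\in U$ and $i\in B$ with $\rho_{x_j,i}>1$, let $\omega^{ji}$ be $\omega$ with the additional exposure $(j,i)$. This is a valid marked history, because the view is unchanged and the adversary's requests depend only on the view. By \eqref{eq:history},
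\[
\Pr[\omega^{ji}]=\Pr[\omega]\,\frac{\rho_{x_j,i}-1}{h}.
\]
Each history of positive probability arises in this way exactly once for each of its exposed users who is never corrupted. It has $H-h$ such users. Therefore
\begin{equation}\label{eq:switch}
\E\big[(H-h)F(\omega)\big]=\E\Big[\frac1h\sum_{j\in U}\sum_{i\in B}(\rho_{x_j,i}-1)F(\omega^{ji})\Big].
\end{equation}

We claim that $F(\omega^{ji})\le F^+(\omega)$. The two histories have the same hits, and the hits before the query at $i$ occur at the same values of $h$. Suppose the later hits in $\omega$ occur at the values $c_1>\dots>c_r$. Let $c_{r+1}<c_r$ be the final value of $h$ in $\omega$. In $\omega^{ji}$ these hits occur at the values $c_a-1\ge c_{a+1}$, for $a=1,\dots,r$. Since $\xi_c$ is stochastically increasing in $c$, the product $\prod_{a=1}^r\xi_{c_a-1}$ stochastically dominates $\prod_{a=1}^{r+1}\xi_{c_a}$. The claim follows from Lemma~\ref{lem:lazy}(ii).

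The right side of \eqref{eq:switch} is thus at most $\E[(T-h)F^+]$. Adding $\E[hF]\le\E[hF^+]$ and using $H\ge M$ completes the proof.
\end{proof}

For the next lemma it helps to subdivide hits. During a hit, we lower $S$ continuously until it meets the highest priority in $B$. We \emph{pause} whenever $S$ reaches one of finitely many fixed levels. Nothing is deleted at a pause, and Lemma~\ref{lem:lazy}(i) continues to hold. Let $\cF$ be the filtration generated by the marked history and the values of $S$, including those at pauses. The number of steps is bounded, so optional stopping applies.

\begin{lemma}\label{lem:chain}
Let $0<s\le N$, let $k\ge1$ be an integer and write $\bar S=\max\{S,s\}$. At the end of the game,
\[
\big(\E(T/\bar S)^k\big)^{1/k}\le16^{1/k}\left(1+\frac{2kK}{s}\right).
\]
\end{lemma}

\begin{proof}
For a user $j$, let $e_k(j)$ be the sum of $\rho_{x_j,i_1}\cdots\rho_{x_j,i_k}$ over ordered $k$-tuples of distinct positions in $B$. Choosing the entries of a tuple one at a time shows that
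\begin{equation}\label{eq:tuples}
(A_{x_j}-kK)_+^k\le e_k(j)\le A_{x_j}^k.
\end{equation}

\emph{Step 1: a supermartingale.} We show that for every $k\ge1$,
\[
\Phi_k=S^{1-k}\cdot\frac1h\sum_{j\in U}e_k(j)
\]
is a supermartingale. If $h<k$, it is zero and remains zero, so assume $h\ge k$. A query at $i^*$ or the corruption of an exposed user does not change $\Phi_k$.

Consider a query at $i\in B$. Beforehand, $e_k(j)=e_k'(j)+ke_{k-1}'(j)$, where primes refer to $B\setminus\{i\}$. The blanket outcomes contribute $\frac1h\sum_j(\gamma_\lr e_k'(j)+ke_{k-1}'(j))$ to the expected new average. The exposures contribute $(1-\gamma_\lr)\frac1h\sum_je_k'(j)$, because the deleted user is uniform in $U$. (This also holds for $h=1$, where $e_k'=0$.) So $\Phi_k$ is preserved in expectation.

Now consider one step of a hit. Let $uS$ be the next level strictly below $S$, with $u=0$ if there is none. With probability $u^h$ we pause there, and $\Phi_k$ is multiplied by $u^{1-k}$. Otherwise $S$ is multiplied by a factor $y\in(u,1)$ with density $hy^{h-1}$, and an independent uniformly random position is deleted. If $h=k$, this makes $\Phi_k$ zero. If $h>k$, it multiplies each $e_k(j)$ by $(h-k)/h$ in expectation. Whichever user the adversary chose, removing that user multiplies the average by at most $h/(h-1)$. So for $h>k$ the expected value of $\Phi_k$ changes by a factor of at most
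\[
u^{h-k+1}+\frac{h-k}{h-1}\int_u^1hy^{h-k}\,dy
=u^{h-k+1}+\frac{h(h-k)}{(h-1)(h-k+1)}\big(1-u^{h-k+1}\big).
\]
This is at most $1$, since $(h-1)(h-k+1)=h(h-k)+k-1$. For $h=k$ the factor is $u\le1$.

\emph{Step 2: one scale.} Let $s_r=4^rs$, and let $r^*$ be the least $r\ge1$ with $s_r\ge N$. We pause at the levels $s_r$ with $1\le r<r^*$. Let $\sigma_0$ be the end of the game. For $r\ge1$, let $\sigma_r$ be the first time that $S\le s_r$, or the end of the game if there is no such time. Then $0=\sigma_{r^*}\le\dots\le\sigma_0$, and $\bar S\ge s_r$ at time $\sigma_r$ for $0\le r<r^*$.

Set $\Psi_k=\bar S^{-k}\frac1h\sum_{j\in U}e_k(j)$. Then $\Psi_k\le\Phi_k/\bar S$, with equality when $S\ge s$. If the game has not ended at $\sigma_{r+1}$, then $s\le S\le4s_r$ at that time, and Step 1 gives
\[
\E\big[\Psi_k(\sigma_r)\mid\cF_{\sigma_{r+1}}\big]\le\Phi_k(\sigma_{r+1})/s_r\le4\Psi_k(\sigma_{r+1}).
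\]
If it has ended, then $\sigma_r=\sigma_{r+1}$. Hence $\E\Psi_k(\sigma_r)\le4\,\E\Psi_k(\sigma_{r+1})$.

\emph{Step 3: all scales.} Define, with all quantities evaluated at $\sigma_r$,
\[
w_r(k)=\Big(\E\,\frac1h\sum_{j\in U}(A_{x_j}/\bar S)^k\Big)^{1/k}.
\]
This is an $L^k$ norm for a measure of mass at most one, so it is nondecreasing in $k$. By \eqref{eq:tuples}, Minkowski's inequality and Step 2,
\[
w_r(k)\le\big(\E\Psi_k(\sigma_r)\big)^{1/k}+\frac{kK}{s_r}\le4^{1/k}w_{r+1}(2k)+\frac{kK}{s_r}.
\]
At the start $A_x=S=N$, so $w_{r^*}\equiv1$. Using the recursion with exponent $2^rk$ at scale $r$ gives
\[
w_0(k)\le4^{\sum_{r\ge0}2^{-r}/k}\Big(1+\sum_{r\ge0}\frac{2^rkK}{4^rs}\Big)=16^{1/k}\left(1+\frac{2kK}s\right).
\]
Finally, $\E(T/\bar S)^k\le w_0(k)^k$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $s=M-t$ and $k=\lfloor t/(8K)\rfloor$. If $k=0$, the claimed bound exceeds one, so assume $k\ge1$. Put $u=2kK/s\le t/(4s)\le1/4$. We apply Lemma~\ref{lem:switch} to
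\[
\varphi(S)=(s/\bar S)^k,\qquad\text{and write}\qquad q=\E\varphi(S)\ge\Pr[S\le s].
\]

There are three cases for the right side of that lemma. If $S\le s$, then $\varphi(S\xi_h)=\varphi(S)$. If $h\ge s/(2K)$, then $\varphi(S\xi_h)\le\varphi(S)\xi_h^{-k}$, and $\E\xi_h^{-k}=h/(h-k)\le1/(1-u)$. In the remaining case $S>s$ and $h<s/(2K)$, so $T\varphi(S\xi_h)\le Kh\le M/2$.

The last case is unlikely. Implement the blanket coin at position $i$ by an independent uniform $\zeta_i\in[0,1]$, with an exposure when $\zeta_i>\gamma_\lr$. If $S>s$ at the end, then every position with $\zeta_i\le1/K$ and $\tau_i\le s$ is still hidden. The number of these positions is binomial with mean $s/K$. By a Chernoff bound, the last case has probability at most $e^{-s/(8K)}\le e^{-z}$, where $z=M/(16K)$.

Since $T\varphi(S)=s\,(T/\bar S)\,\varphi(S)^{1-1/k}$, H\"older's inequality and Lemma~\ref{lem:chain} now give
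\[
q\le a\,q^{1-1/k}+\tfrac12e^{-z},\qquad a=16^{1/k}\cdot\frac sM\cdot\frac{1+u}{1-u}.
\]
By Young's inequality, $aq^{1-1/k}\le a^k/k+(1-1/k)q$. Therefore $q\le a^k+\frac k2e^{-z}$.

With $y=t/M\le1/2$, we have
\[
\frac sM\cdot\frac{1+u}{1-u}\le(1-y)\,\frac{1-3y/4}{1-5y/4}\le1-\frac y3 .
\]
Thus $a^k\le16e^{-ky/3}\le16e^{1/6}e^{-t^2/(24KM)}$. Also $k\le z$, so $\frac k2e^{-z}\le e^{-z/6}\le e^{-t^2/(24KM)}$. The theorem follows because $16e^{1/6}+1<20$.
\end{proof}

\section{Tight Bounds on the Cost of Adaptivity}

Theorem~\ref{thm:main} gives up about $\sqrt{Km}$ users, times a logarithmic factor. We now show that a loss of $\Omega(\sqrt{Km})$ users is unavoidable. We work with $\chi^2=\exp(D^2)-1$, for which the logarithmic factor can also be removed from the upper bound. Let
\[
v=\frac{2(K-1)^2}{(K+1)m},\qquad\eta=\sqrt{K/m}.
\]

\begin{theorem}\label{thm:cost}
There is an absolute constant $c_0$ such that the following hold for $m\ge c_0K\ln(2K)$, with absolute implied constants.
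\begin{enumerate}
\item[(a)] Every static $m$-adversary satisfies $\chi^2(V_0\|V_1)\le\chi^2(P_0^m\|P_1^m)=v(1+O(\eta^2))$.
\item[(b)] Every $m$-adversary satisfies $\chi^2(V_0\|V_1)\le v(1+O(\eta))$.
\item[(c)] If also $m\le K^3/c_0$, there are neighboring datasets of $n=2m-1$ users and an $m$-adversary with $\chi^2(V_0\|V_1)\ge v(1+\eta/10)$. The adversary uses $4$-ary randomized response at every position and then makes a single batch of corruptions.
\end{enumerate}
\end{theorem}

By (a), removing $d\le m/2$ users multiplies the clone bound by $\frac{m}{m-d}(1+O(\eta^2))$. In the range of (c), the least $d$ for which $\chi^2(P_0^{m-d}\|P_1^{m-d})$ bounds all $m$-adversaries is therefore $\Theta(\eta m)=\Theta(\sqrt{Km})$. We prove (a) and (b) in Appendix~\ref{app:cost}.

\begin{proof}[Proof of Theorem~\ref{thm:cost}(c)]
Let $q=1/(K+3)$. Randomized response on $\{1,2,3,4\}$ reports the input with probability $Kq$ and each other value with probability $q$. User $1$ holds $1$ in $X_0$ and $2$ in $X_1$. A group of $M$ users holds $3$, and another group of $M$ users holds $4$. The adversary keeps the group whose value is reported more often, breaking ties at random, and corrupts the other group.

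We first count the surviving clones. For $g\in\{3,4\}$, let $C_g$ be the number of members of group $g$ who report $1$ or $2$. Let $F_g$ be the number who report the other group's value. When user $1$ reports $1$ or $2$, the number of threes minus the number of fours is $W+W'$, where
\[
W=C_4-C_3,\qquad W'=2(F_4-F_3).
\]
Let $C$ be the value of $C_g$ for the group kept in this case. Then
\[
\E C=2qM-\tfrac12\,\E[W\sign(W+W')].
\]
As $q\to0$ and $qM\to\infty$, the Lindeberg central limit theorem shows that $(W,W')/\sqrt{qM}$ converges to independent centered Gaussians of variances $4$ and $8$. The second moments stay bounded, so
\[
\frac{\E[W\sign(W+W')]}{\sqrt{qM}}\longrightarrow\frac{4}{\sqrt{12}}\sqrt{\frac2\pi}>0.92 .
\]
In our range, $q$ is arbitrarily small and $qM$ arbitrarily large once $c_0$ is large. Hence $\E C+1\le2qm-0.4\sqrt{qm}$, and Jensen's inequality gives
\[
a:=\E\frac1{C+1}\ge\frac{1+\eta/5}{2qm}.
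\]

After the corruptions, the adversary knows the numbers $n_1$ and $n_2$ of ones and twos reported by uncorrupted users. Let $Z=(n_1-n_2)/(n_1+n_2)$, with $Z=0$ if both numbers vanish. Condition on which users report in $\{1,2\}$, on all other reports, and on the tie-breaking coin. This determines the group that is kept. Apart from that of user $1$, the reports in $\{1,2\}$ are then independent and unbiased. Writing $\E_b$ for expectation on $X_b$, we obtain
\[
\E_0Z-\E_1Z=2(K-1)qa,\qquad
\E_1Z^2\le a+2q\,\E\Big[\frac2{C_3+1}+\frac2{C_4+1}\Big]\le a+\frac4m.
\]
The second term covers the event, of probability $2q$, that user $1$ reports $3$ or $4$. It is bounded using $\E[1/(C_g+1)]\le1/(2qm)$. By the Cauchy--Schwarz inequality,
\[
\chi^2(V_0\|V_1)\ge\frac{(\E_0Z-\E_1Z)^2}{\E_1Z^2}\ge4(K-1)^2q^2\Big(a-\frac4m\Big)\ge v(1-2q)\Big(1+\frac\eta5-8q\Big).
\]
Finally, $m\le K^3/c_0$ gives $q\le\eta/\sqrt{c_0}$, so the right side is at least $v(1+\eta/10)$ for large $c_0$.
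\end{proof}

\appendix

\section{Proof of Corollary~\ref{cor:dp}}\label{app:cor}

\begin{proof}
(a) The assumptions give $d\le m/2$, $\beta\le\delta$ and $\ell\ge8(K+1)\ln(2/\delta)$. Under the last condition, \cite[Lemma A.4]{FMT23} with $p=1/(K+1)$ states that $P_0^\ell$ and $P_1^\ell$ are $(\eps,\delta)$-indistinguishable for the displayed $\eps$. Now apply Theorem~\ref{thm:main} in both directions.

(b) We have $f_\alpha(K)/K\le K^{\alpha-1}$ and $f_\alpha(1/K)\le\alpha-1$. For $\alpha\ge2$, Theorem~\ref{thm:main} therefore gives
\[
D^\alpha(V_0\|V_1)\le D^\alpha(P_0^\ell\|P_1^\ell)+2\beta K^{\alpha-1}.
\]
Take $d=\lfloor m/2\rfloor\ge m/3$. Then $\beta\le21e^{-m/(400K)}$, so the last term is at most $42e^{-m/(800K)}=O(K/m)$. For $\eps_0\ge1$ and $\alpha<\ell/(32\eps_0K)$, \cite[Appendix B]{FMT23} proves the bound $O(\alpha K/\ell)$ for the analogous pair with clone probability $1/K$. The pair $(P_0^\ell,P_1^\ell)$ is a post-processing of that pair, obtained by turning further non-clones into clones at random.

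(c) Run an independent simulator for each collection and send every corruption to all of them. Fix $b$ and one collection. The adversary, together with the lazy executions of the other collections, forms an $m$-adversary against this one. So the probability that some simulator aborts is at most $J\beta$.

Corruptions cause no oracle queries, so the $J$ oracles are used one after another. Lemma~\ref{lem:convex} applies to each, conditionally on the earlier ones. If each step of an adaptive composition is dominated by a fixed pair for all $\lambda\ge0$, then the composition is dominated by the product of these pairs \cite{ZDW22}. Splitting off the aborting executions as in the proof of Theorem~\ref{thm:main} gives the claim.
\end{proof}

\section{Proof of the Upper Bounds in Theorem~\ref{thm:cost}}\label{app:cost}

By taking $c_0$ large, we may bound each term of the form $O(Ke^{-\Omega(m/K)})$ below by $m^{-2}$.

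\begin{proof}[Proof of Theorem~\ref{thm:cost}(a)]
A static adversary may as well corrupt exactly $n-m$ users at the start. What remains is a game with $m$ users and no corruptions, in which the simulator with $\ell=m$ never aborts. Lemma~\ref{lem:convex} gives the inequality.

To evaluate the bound, let $\vartheta=(K-1)/(K+1)$, let $c\sim1+\Bin(m-1,2p)$, and let $Z$ be the mean of $c$ independent unbiased signs. Identify $c$ with $n_0+n_1$ and $cZ$ with $n_0-n_1$. Then $P_0^m$ and $P_1^m$ have densities $1\pm\vartheta Z$ with respect to this law. By symmetry,
\[
\chi^2(P_0^m\|P_1^m)=4\vartheta^2\,\E\frac{Z^2}{1-\vartheta Z}=4\vartheta^2\,\E\frac{Z^2}{1-\vartheta^2Z^2}.
\]
We have $\E Z^2=\E[1/c]=(1-(1-2p)^m)/(2pm)$ and $4\vartheta^2/(2pm)=v$. Since $1/(1-\vartheta^2)\le K$,
\[
0\le\frac{Z^2}{1-\vartheta^2Z^2}-Z^2\le\frac43Z^4+K\cdot\mathbf 1\{|Z|>1/2\}.
\]
Here $\E Z^4\le3\E c^{-2}\le6/(2pm)^2$, and $\Pr[|Z|>1/2]\le2\E e^{-c/8}=O(e^{-\Omega(m/K)})$ by Hoeffding's inequality. The relative error is therefore $O(\eta^2)$.
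\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(b)]
Abbreviate $\rho_{b,i}=\rho_{x_1^b,i}$ and $A_b=A_{x_1^b}$. After the game has ended, give the adversary the list of exposures, but not $i^*$. Summing \eqref{eq:history} over the possible values of $i^*$ shows that this enlarged view has likelihood ratio
\[
\Lambda=\frac{A_0+\rho_{0,i^*}}{A_1+\rho_{1,i^*}}\in[1/K,K].
\]
Thus $\chi^2(V_0\|V_1)\le\|\Lambda-1\|_2^2$. Here and below, norms and expectations refer to Algorithm~\ref{alg:lazy} on $X_1$.

Let $s=M/2$. Pause at level $s$, and let $\sigma$ be the time at which $S$ reaches $s$, or the end of the game if it never does. Until further notice, all quantities are evaluated at $\sigma$. Define
\[
X=\frac{A_0-A_1}S,\qquad Y_b=\frac{A_b}S-1,\qquad G_i=\rho_{0,i}-\rho_{1,i},\qquad\kappa=\frac{(K-1)^2}{K+1}.
\]
Note that $v=2\kappa/m$. Multiplying the bounds $|G_i|\le K-1$ and $|G_i|\le\frac{K-1}{K+1}(\rho_{0,i}+\rho_{1,i})$ gives
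\begin{equation}\label{eq:square}
G_i^2\le\kappa(\rho_{0,i}+\rho_{1,i}).
\end{equation}

Let $I=\{i:\tau_i\le s\}$, whose size is binomial with mean $s$. No position in $I$ has been hit by time $\sigma$, and exposed positions have weight zero. By Lemma~\ref{lem:lazy}(i), given $\cF_\sigma$, each position of $B$ belongs to $I$ independently with probability $s/S$. Hence
\begin{equation}\label{eq:thin}
\frac{A_b}S=\E\Big[\frac1s\sum_{i\in I}\rho_{b,i}\,\Big|\,\cF_\sigma\Big],\qquad
\frac1{S^2}\sum_{i\ne i'\in B}G_iG_{i'}=\E\Big[\frac1{s^2}\sum_{i\ne i'\in I}G_iG_{i'}\,\Big|\,\cF_\sigma\Big].
\end{equation}
Given $i^*$ and all priorities, any function that is affine in each pair $(\rho_{0,i},\rho_{1,i})$, $i\in I$, separately is a martingale. Therefore $\E Y_b=0$, and the second expression in \eqref{eq:thin} has mean zero.

The same observation bounds moment generating functions. From $e^y\le1+y+y^2$ for $|y|\le1$ and from \eqref{eq:square}, we get the affine bounds
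\begin{align*}
e^{\theta G_i}&\le1+\theta G_i+\theta^2\kappa(\rho_{0,i}+\rho_{1,i})&&\text{for }|\theta|\le1/(K-1),\\
e^{\theta\rho_{b,i}}&\le1+(\theta+\theta^2K)\rho_{b,i}&&\text{for }|\theta|\le1/K.
\end{align*}
Multiply these over $i\in I$, take expectations, and apply Jensen's inequality to \eqref{eq:thin}. In the same ranges of $\theta$, this gives
\[
\E e^{\theta sX}\le e^{2\theta^2\kappa s},\qquad\E e^{\theta sY_b}\le e^{\theta^2Ks}.
\]
Since $s\ge K+1$, we may take $\theta=\pm(\kappa s)^{-1/2}$ in the first bound. In the second we take $\theta=\pm(Ks)^{-1/2}$ and $\theta=-1/(4K)$. We obtain
\begin{equation}\label{eq:moments}
\|X\|_4=O(\sqrt v),\qquad\|Y_b\|_4=O(\eta),\qquad\Pr[Y_1<-1/2]\le e^{-s/(16K)}.
\end{equation}

At time $\sigma$, the threshold is the larger of $s$ and its final value. Integrating the tail bound of Theorem~\ref{thm:threshold} therefore gives $\|(M-S)_+\|_2=O(\sqrt{Km})$. The off-diagonal part of $X^2$ has mean zero. So \eqref{eq:square}, \eqref{eq:moments} and the Cauchy--Schwarz inequality yield
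\[
\E X^2\le\kappa\,\E\frac{2+Y_0+Y_1}{S}\le\frac\kappa M\,\E\Big[(2+Y_0+Y_1)\Big(1+\frac{(M-S)_+}{s}\Big)\Big]\le v(1+O(\eta)).
\]

Suppose that the final threshold exceeds $s$ and that $Y_1\ge-1/2$. Then $\sigma$ is the end of the game, and
\[
|\Lambda-1|\le\frac{|X|+(K-1)/s}{1+Y_1}\le|X|+2|XY_1|+\frac{2(K-1)}s.
\]
By Theorem~\ref{thm:threshold} and \eqref{eq:moments}, these conditions fail with probability at most $m^{-2}$, and in any case $|\Lambda-1|\le K-1$. Since $(K-1)/m\le\eta\sqrt v$, we conclude that
\[
\|\Lambda-1\|_2\le\|X\|_2+2\|X\|_4\|Y_1\|_4+O\Big(\frac{K-1}m\Big)\le\sqrt v\,(1+O(\eta)).\qedhere
\]
\end{proof}

\end{document}
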